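# A Space–Time Preconditioner for Multi-period DC Optimal Power Flow: Relative Accuracy ε in Õ(√τ/ε) Iterations on Grids of Treewidth τ

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-period DC optimal power flow (DCOPF) is coupled in space by the network and in time by ramping limits and storage. The $O(1/\varepsilon)$ bounds of GPU splitting methods for this problem contain constants that depend on the numerical data, and the known bounds for factorization methods grow polynomially with the width of the space–time system. This work shows that both dependences can be avoided when each limit is enforced to a relative tolerance. Consider a feasible instance with $T$ periods and $N$ lines and devices, on a fixed network given with a tree decomposition of width $\tau$. We compute a schedule whose cost is at most the optimal cost, and which satisfies the DC flow equations, the system reserve requirements and the terminal storage conditions exactly. Every other limit is exceeded by at most $\varepsilon$ times its own rating or range, taken at its largest over the horizon. In exact real arithmetic, after a randomized preprocessing of expected cost $\tilde O(\tau^3N)$ that succeeds with high probability, the method takes $\tilde O(\sqrt\tau/\varepsilon)$ iterations. Each iteration has cost $\tilde O(\tau TN)$ and logarithmic parallel depth. The bounds do not depend on reactances, ratings, ramp rates, storage durations, efficiencies, loads or costs. The proof reduces the temporal coupling to $O(\log T)$ single-period systems and builds a maximum-norm preconditioner for each. The same iteration bound holds under N−1 line constraints.**

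***Index Terms*—DC optimal power flow, ramping, energy storage, preconditioning, treewidth, wavelets, first-order methods, computational complexity**

## I. Introduction

### A. Background

Day-ahead and look-ahead dispatch require the solution of a DCOPF over many periods. Kirchhoff's laws tie together all devices within a period. Ramping limits and energy storage systems (ESSs) tie together all periods of a device. Either coupling alone gives a thin structure, namely a sparse grid or a path. Their product is not thin.

Wang et al. [1] solve this model on GPUs with a Halpern Peaceman–Rachford method that uses a symmetric Gauss–Seidel decomposition (sGS-HPR). They ask whether the structure of the problem can lower its complexity. Their bound for a KKT residual of $\varepsilon$ is

$$O\!\left(\frac{\sigma(\|A^*\|+\|\sqrt{\mathcal T_1}\|)+1}{\sqrt\sigma}\,R_0\cdot\frac{T N_L(N_G+N_{RG}+N_{ESS})}{\varepsilon}\right)$$

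in their notation, where $N_L,N_G,N_{RG},N_{ESS}$ count the lines, generators, renewable generators (RGs) and ESSs.

The second factor is quadratic in the size of the grid. The first contains the distance $R_0$ to a primal–dual solution. That distance depends on the horizon and the optimal prices, and the dimensions do not bound it. The cost of the spatio-temporal coupling is therefore hidden in $R_0$. This paper bounds that cost in terms of the graph of the grid alone.

### B. Previous Research

The $O(1/k)$ rate of HPR methods is established in [2], [3]. Proximal message passing [4], [5] has inexpensive iterations that split over the devices. Neither analysis gives an iteration bound independent of the numerical data.

Transmission grids have small treewidth. Upper bounds of a few tens have been reported for systems with thousands of buses [6]. Dong, Lee and Ye [7] solve linear programs of small treewidth to high accuracy in nearly linear time. Gu and Song [8] reduce the dependence on the width to the power $(\omega+1)/2$, where $\omega$ is the matrix multiplication exponent. For $T$ coupled periods, however, the natural decompositions have width $O(\min\{\tau T,N\})$. When $\tau T\le N$ this gives $\tilde O(TN(\tau T)^{(\omega+1)/2})$ operations. Reweighted least squares [9], [10] reaches moderate accuracy in the maximum norm with about $(TN)^{1/3}$ solves of the full space–time system.

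For undirected maximum flow, Sherman [11] and Kelner et al. [12] removed the dependence on capacities by preconditioning in the maximum norm. Area convexity [13], [14] then gives $\tilde O(1/\varepsilon)$ iterations; see [15] for parallel versions. We follow this general plan. Those preconditioners are built from cuts and routings, and they do not enforce Kirchhoff's voltage law or temporal constraints.

Several classical ideas enter our construction. Multiscale descriptions of smoothness in the maximum norm go back to Ciesielski [16], and wavelets in time are used to precondition parabolic equations in Hilbert norms [17]. Our spatial decomposition is a hierarchical basis in the sense of [18]. The factor $\sqrt\tau$ has the same origin as the Kadec–Snobar bound [19]. We obtain it from the log-determinant potential of optimal design [20] and an energy-increase argument like those of [9], [10].

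### C. Contributions

i) **Temporal coupling.** We reduce the preconditioning of the $T$-period model to that of $O(\log T)$ single-period systems, and lose only a factor $O(\log T)$ (Theorem 2). On the time scale $h$, a quantity with power range $P$, ramp range $R$ and energy range $E$ behaves like a static quantity with range $\min\{P,hR,E/h\}$.

ii) **Spatial coupling.** Every linear system with a balanced decomposition of width $k$ has a sparse maximum-norm preconditioner of quality $\tilde O(\sqrt k)$, for any coefficients and any column scaling (Theorem 1). A randomized algorithm finds it in time nearly linear in the number of variables and cubic in $k$.

iii) **Complexity.** For feasible instances of the model of [1], an $\varepsilon$-solution (Definition 1) is found with high probability in $\tilde O(\sqrt\tau/\varepsilon)$ iterations and $\tilde O(\tau^{3/2}TN/\varepsilon+\tau^3N)$ expected operations (Theorem 3). For fixed $\varepsilon$ and polylogarithmic $\tau$, this is nearly linear in $TN$, the size of the schedule with its line flows.

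Our accuracy measure differs from that of [1]. It controls each constraint separately and bounds the cost by the optimum, but it does not concern multipliers. The results are theoretical, and no experiments are reported.

Section II gives the model. Section III constructs the preconditioner. Section IV presents the algorithm and its complexity. Section V treats extensions and limitations, and Section VI concludes.

**Notation.** For $x\in\mathbb R^T$, let $(Dx)(t)=x(t+1)-x(t)$ and $(Sx)(t)=\sum_{t'\le t}x(t')$. For $a\in\mathbb R^n_+$, let $\mathrm{Box}(a)=\{v:|v_i|\le a_i\ \forall i\}$. The symbol $\square$ denotes a cube $[-1,1]^M$ of the appropriate dimension. We put $N=N_L+N_G+N_{RG}+N_{ESS}$. The notation $\tilde O$ hides powers of $\log(NT/\varepsilon)$ and nothing else. Operations, including square roots, exponentials and logarithms, are counted in exact real arithmetic.

## II. Mathematical Model Formulation

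### A. Operational Constraints

The network is connected and has reactances $\chi_e>0$ that do not change in time. We are given a tree decomposition of it with $O(N)$ bags and width $\tau\ge1$. The period length is $1$.

The variables are the generator outputs $p_i$, reserves $ru_i,rd_i$, RG outputs $q_i$, ESS powers $p_i^{\rm ch},p_i^{\rm dc}$, line flows $f_e$ and bus angles $\theta_u$. One reference angle is zero. Put $s_i=\eta_i^{\rm ch}p_i^{\rm ch}-p_i^{\rm dc}/\eta_i^{\rm dc}$. The net injection at a bus is its generation and discharging, less its charging and load. In every period,

$$\text{net flow out of }u=\text{net injection at }u,\qquad \chi_ef_e=\theta_u-\theta_{u'}\ \text{ for }e=(u,u'),\tag{1}$$

$$|f_e(t)|\le\bar F_e(t),\tag{2}$$

$$0\le ru_i(t)\le RU_i,\qquad 0\le rd_i(t)\le RD_i,\tag{3}$$

$$p_i(t)+ru_i(t)\le\bar P_i,\qquad p_i(t)-rd_i(t)\ge\underline P_i,\tag{4}$$

$$\textstyle\sum_i ru_i(t)\ge SRU(t),\qquad\sum_i rd_i(t)\ge SRD(t),\tag{5}$$

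$$-RD_i\le(Dp_i)(t)\le RU_i\quad(t<T),\tag{6}$$

$$\underline q_i(t)\le q_i(t)\le\bar q_i(t),\tag{7}$$

$$\underline E_i\le E_i^0+(Ss_i)(t)\le\bar E_i,\tag{8}$$

$$(Ss_i)(T)=0,\tag{9}$$

$$0\le p_i^{\rm ch}(t)\le\bar P_i^{\rm ch},\qquad 0\le p_i^{\rm dc}(t)\le\bar P_i^{\rm dc}.\tag{10}$$

Eliminating $f$ and $\theta$ gives the shift-factor model (1)–(10) of [1], except that we also let the line and RG limits vary in time.

### B. The Objective Function and the Accuracy Measure

The cost is any affine function of $p,q,p^{\rm ch},p^{\rm dc}$, which covers the objective of [1]. Its optimal value is OPT. Each individual limit has a *scale*.

| Constraint | Scale |
|---|---|
| (2) | $u_e=\max_t\bar F_e(t)$ |
| (3) | $RU_i$ and $RD_i$, respectively |
| (4) | $\bar P_i-\underline P_i$ |
| (6) | $RU_i+RD_i$ |
| (7) | $\max_t(\bar q_i(t)-\underline q_i(t))$ |
| (8) | $\bar E_i-\underline E_i$ |
| (10) | $\bar P_i^{\rm ch}$ and $\bar P_i^{\rm dc}$, respectively |

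**Definition 1.** *A schedule is an $\varepsilon$-solution if it satisfies (1), (5) and (9) exactly, violates each other inequality by at most $\varepsilon$ times its scale, and costs at most* OPT.

Thus the tolerance of a weak line refers to that line's rating, however large the neighboring generators are. The ramping tolerance of a slow unit refers to its ramp rates, however large its capacity is.

### C. The Compact Form

Let $v(t)\in\mathbb R^n$, with $n\le3N$, list the following quantities in period $t$:

- for each line, its flow and private copies of its two end angles;
- for each generator and RG, its output;
- for each ESS, the three values $p^{\rm ch},p^{\rm dc},s$.

The copies of the angle at a bus are joined by a chain of equalities. These equalities, the reference angle, the definition of $s$ and (1) together read

$$Av(t)=d(t),\qquad t=1,\dots,T.\tag{11}$$

The matrix $A$ does not depend on $t$. It has $O(N)$ rows and no zero column.

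A *column tree* of a matrix is a rooted binary tree whose leaves are the columns. We identify a node with the set $B$ of leaves below it. A row is *cut* by $B$ if it has nonzero entries both inside and outside $B$. The *width* of the tree is the largest number of rows cut by one node. The following is proved in ***Appendix A***.

**Proposition 1.** *The chains can be ordered so that $A$ has a column tree of height $O(\log N)$ and width at most $9\tau+10$.*

We give each coordinate $i$ of $v$ a triple $(P_i,R_i,E_i)$. For outputs and ESS powers, $P_i$ is the scale of (4), (7) or (10). For $f_e$ it is $2u_e$, for an angle it is $2\sum_e\chi_eu_e$, and for $s$ it is $\eta^{\rm ch}\bar P^{\rm ch}+\bar P^{\rm dc}/\eta^{\rm dc}$. For a generator, $R_i$ is the scale of (6). For a coordinate $s$, $E_i$ is the scale of (8). All other $R_i$ and $E_i$ are infinite.

For a trajectory $\delta=(\delta(1),\dots,\delta(T))$, define

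$$\|\delta\|_*=\max_i\max\left\{\frac{\|\delta_i\|_\infty}{P_i},\frac{\|D\delta_i\|_\infty}{R_i},\frac{\|S\delta_i\|_\infty}{E_i}\right\},$$

where $0/0=0$ and $a/0=\infty$ for $a>0$. Call $\delta$ *closed* if $(S\delta_i)(T)=0$ whenever $E_i<\infty$. Let

$$\mathcal B=\{\delta:\ A\delta(t)=0\ \forall t,\ \ \delta\text{ closed},\ \ \|\delta\|_*\le1\}.$$

Suppose that $v$ is feasible. Suppose that $v'$ satisfies (9) and (11) and, with some nonnegative reserves, violates each of (2), (4), (6)–(8) and (10) by at most $\eta$ times its scale. Then

$$v-v'\in(1+\eta)\mathcal B.\tag{12}$$

For an angle, this follows by summing the flow differences, weighted by reactance, along a path to the reference bus. For $s$, the bound by $P_i$ follows from (10). The remaining bounds are immediate.

## III. The Proposed Space–Time Preconditioner

We seek a sparse linear map $\mathcal G$ with $\mathcal B\subseteq\mathcal G\square\subseteq\Lambda\mathcal B$ and $\Lambda$ small. In the coordinates of $\mathcal G$, all equalities hold automatically and all inequalities are well scaled.

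### A. Separating the Time Scales

Let $J=\lceil\log_2T\rceil$ and $h_\ell=T/2^\ell$. We need one expansion that controls a sequence, its differences and its partial sums together. It is constructed in ***Appendix B***.

**Proposition 2.** *There are an absolute constant $c_0\ge1$ and $O(T)$ pairs of a vector $\psi_\alpha\in\mathbb R^T$ and a linear functional $\varphi_\alpha$, each with a level $\ell(\alpha)\in\{0,\dots,J\}$, such that $x=\sum_\alpha\varphi_\alpha(x)\psi_\alpha$ for all $x\in\mathbb R^T$. Level $0$ consists of the all-ones vector and the mean. At a level $\ell\ge1$, with $h=h_\ell$,*

$$|\varphi_\alpha(x)|\le c_0\min\{\|x\|_\infty,\ h\|Dx\|_\infty,\ \|Sx\|_\infty/h\},\tag{13}$$

$$\|\psi_\alpha\|_\infty\le c_0,\quad\|D\psi_\alpha\|_\infty\le c_0/h,\quad\|S\psi_\alpha\|_\infty\le c_0h,\quad(S\psi_\alpha)(T)=0.\tag{14}$$

*For each $t$ and each level, at most $c_0$ indices $\alpha$ have $\psi_\alpha(t)$, $(D\psi_\alpha)(t)$ or $(S\psi_\alpha)(t)$ nonzero. All coefficients of a given $x$ are computable in $O(T)$ operations.*

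Define the *effective ranges*

$$a_i^\ell=\min\{P_i,\ h_\ell R_i,\ E_i/h_\ell\}\quad(\ell\ge1),\qquad a_i^0=\begin{cases}P_i,&E_i=\infty,\\0,&E_i<\infty.\end{cases}$$

We apply $\varphi_\alpha$ to a trajectory coordinate by coordinate. Then (13) gives

$$\delta\text{ closed},\ \|\delta\|_*\le1\ \Longrightarrow\ \varphi_\alpha(\delta)\in c_0\,\mathrm{Box}(a^{\ell(\alpha)})\ \ \forall\alpha.\tag{15}$$

Conversely, (14) and the overlap bound give

$$b_\alpha\in\mathrm{Box}(a^{\ell(\alpha)})\ \ \forall\alpha\ \Longrightarrow\ \delta=\sum_\alpha\psi_\alpha b_\alpha\text{ is closed and }\|\delta\|_*\le c_0^2(J+1).\tag{16}$$

Since $A$ is the same in every period, $A\delta(t)=0$ for all $t$ implies $A\varphi_\alpha(\delta)=0$. It remains to precondition the static sets $\ker A\cap\mathrm{Box}(a^\ell)$. Their side lengths can be arbitrarily unequal, so the static result must hold for every scaling.

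### B. A Preconditioner for a Single Period

**Theorem 1.** *Let $A$ be any real matrix with $n\ge2$ columns, none of them zero, given with a column tree of width at most $k$, where $k\ge1$, and height $O(\log n)$. Let $a\in\mathbb R^n_+$ and $\zeta\in(0,1)$. In $O(\mathrm{nnz}(A))+k^3n\,\mathrm{polylog}(n/\zeta)$ expected operations one can compute a matrix $G$ with $AG=0$ and $O((k+\log(n/\zeta))\log n)$ nonzeros per row such that, with probability at least $1-\zeta$,*

$$\ker A\cap\mathrm{Box}(a)\subseteq G\square\subseteq\lambda\,\mathrm{Box}(a),\qquad\lambda=O(\sqrt k\log^{3/2}n).\tag{17}$$

To prove this, delete the columns with $a_i=0$ and rescale the others. Neither step increases the width, so we may assume $a=\mathbf 1$.

For a node $B$, let $V_B\subseteq\mathbb R^B$ be the set of vectors annihilated by all rows supported in $B$. For $v\in V_B$, let $\pi_Bv$ list the partial sums $\sum_{i\in B}A_{ji}v_i$ over the rows $j$ cut by $B$. The space $Y_B=\pi_BV_B$ has dimension at most $k$, and we fix a basis of it. Three facts follow from the definitions.

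- A vector of $V_B$ with $\pi_Bv=0$, extended by zero, lies in $\ker A$.
- At the root, $V_B=\ker A$ and $Y_B=\{0\}$.
- At a leaf, $\pi_B$ is injective on $V_B$, because the column is nonzero.

Suppose $B$ has children $B',B''$. The rows that are supported in $B$ and cut by $B'$ define a subspace $K_B\subseteq Y_{B'}\times Y_{B''}$. A pair $(v',v'')\in V_{B'}\times V_{B''}$ lies in $V_B$ exactly when $y=(\pi_{B'}v',\pi_{B''}v'')\in K_B$. In that case $\pi_B(v',v'')=M_By$ for a linear map $M_B$. These objects are computed from the leaves upward in $O(k^3)$ operations per node.

The main step is to realize boundary data $y\in Y_B$ by a vector that depends linearly on $y$ and is small in every coordinate. It is proved in ***Appendix C***.

**Proposition 3.** *For each node $B$, one can compute in $O(k^3|B|\log n)$ expected operations a Euclidean norm $|\cdot|_B$ on $Y_B$ and a linear map $F_B:Y_B\to V_B$ with $\pi_BF_B=I$ such that*

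$$|\pi_Bv|_B\le\|v\|_\infty\ \ (v\in V_B),\qquad\|F_By\|_\infty\le\mu|y|_B\ \ (y\in Y_B),\tag{18}$$

*where $\mu=\sqrt{12k\ln(2n)}$.*

*Proof of Theorem 1:* For an internal node $B$ and $y=(y',y'')\in K_B$, set

$$\Delta_By=(F_{B'}y',F_{B''}y'')-F_BM_By,\qquad\|y\|_B^2=\tfrac13\left(|y'|_{B'}^2+|y''|_{B''}^2+|M_By|_B^2\right).$$

Both terms of $\Delta_By$ lie in $V_B$ and have the same image under $\pi_B$. Hence $\Delta_By$, extended by zero, lies in $\ker A$. Each coordinate of $\Delta_By$ involves two of the three liftings, so (18) gives

$$\|\Delta_By\|_\infty\le\sqrt6\,\mu\|y\|_B.\tag{19}$$

Let $v\in\ker A$ with $\|v\|_\infty\le1$, and put $y_B=(\pi_{B'}(v|_{B'}),\pi_{B''}(v|_{B''}))$. By (18), $\|y_B\|_B\le1$. The sum $\sum_B\Delta_By_B$ telescopes. The root term is zero and each leaf returns its coordinate of $v$. Therefore

$$v=\sum_B\Delta_By_B.\tag{20}$$

The liftings of different levels are subtracted and never composed. This is why their losses add over the height of the tree instead of multiplying.

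Finally, we replace Euclidean balls by images of cubes. Take orthonormal coordinates on $(K_B,\|\cdot\|_B)$. Let $Z_B$ have $M=O(k+\log(n/\zeta))$ columns with independent uniform entries $\pm2/M$. For a large enough constant in $M$, with probability at least $1-\zeta/n$,

$$\|y\|_B\le\|Z_B^{\mathrm T}y\|_1\le3\|y\|_B\qquad\forall y\in K_B.$$

This is the standard embedding of $\ell_2$ into $\ell_1$ [21]. For a unit vector $y$, the absolute inner product with a random sign vector is sub-Gaussian with mean in $[1/\sqrt2,1]$, and a net argument in dimension at most $2k$ gives the uniform bound.

The middle expression is the support function of $Z_B\square$. So $Z_B\square$ contains the unit ball and lies in the ball of radius $3$. Let $G$ be the concatenation of the matrices $\Delta_BZ_B$. The first inclusion in (17) follows from (20). The second inclusion and the sparsity follow from (19) and the fact that each coordinate lies in $O(\log n)$ nodes. The cost follows from $\sum_B|B|=O(n\log n)$. ∎

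**Remark 1.** *For general matrices, the factor $\sqrt k$ in Theorem 1 is necessary. By Kashin's theorem [21], some $k\times2k$ matrix has a $k$-dimensional kernel on which $\|g\|_1\ge c\sqrt k\|g\|_2$. If (17) holds with $a=\mathbf 1$, the columns $g_j$ of $G$ satisfy $\sum_j\|g_j\|_2\le2\sqrt k\lambda/c$. The $k$-dimensional volume of $G\square$ is at most $2^k(\sum_j\|g_j\|_2)^k/k!$. By Vaaler's theorem on cube sections [22], it is at least $2^k$. Hence $\lambda=\Omega(\sqrt k)$.*

### C. The Combined Preconditioner

Let $G_\ell$ be the matrix given by Theorem 1 for the ranges $a^\ell$, with $\zeta=1/((J+1)NT)$. For $\xi=(\xi_\alpha)_\alpha$, define

$$(\mathcal G\xi)(t)=c_0\sum_\alpha\psi_\alpha(t)\,G_{\ell(\alpha)}\xi_\alpha.\tag{21}$$

**Theorem 2.** *The matrices $G_0,\dots,G_J$ are computed in $\tilde O(\tau^3N)$ expected operations. With probability at least $1-1/(NT)$,*

$$\mathcal B\subseteq\mathcal G\square\subseteq\Lambda\mathcal B,\qquad\Lambda=O\big(\sqrt\tau\,\log^{3/2}(2N)\log(2T)\big).\tag{22}$$

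*For $\delta=\mathcal G\xi$, each of $\delta_i(t)$, $(D\delta_i)(t)$ and $(S\delta_i)(t)$ depends on $\tilde O(\tau)$ entries of $\xi$.*

*Proof:* Let $\delta\in\mathcal B$. By (15), $\varphi_\alpha(\delta)/c_0$ lies in $\ker A\cap\mathrm{Box}(a^{\ell(\alpha)})$. By (17), it equals $G_{\ell(\alpha)}\xi_\alpha$ for some $\xi_\alpha\in\square$. Proposition 2 then gives $\delta=\mathcal G\xi$.

Conversely, let $\xi\in\square$. Each $G_{\ell(\alpha)}\xi_\alpha$ lies in $\ker A\cap\lambda\,\mathrm{Box}(a^{\ell(\alpha)})$. By (16), $\mathcal G\xi\in c_0^3(J+1)\lambda\,\mathcal B$.

The sparsity follows from that of the $G_\ell$ and the overlap bound in Proposition 2. ∎

## IV. Fast Implementation and Computational Complexity

Throughout this section the instance is feasible, (22) holds, and $\Lambda\ge1$.

### A. The Subproblems

*1) The initial point.* Let $z$ be the trajectory with generators and RGs at their lower limits and all other coordinates zero. For every feasible $v$, the difference $v-z$ is closed and $\|v-z\|_*\le1$. Here we use that (8) and (9) force $E_i^0\in[\underline E_i,\bar E_i]$. By (15), the system

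$$Ab=\varphi_\alpha(d-Az)$$

has a solution $b\in c_0\mathrm{Box}(a^\ell)$, where $\ell=\ell(\alpha)$. Let $b_\alpha$ be the solution that vanishes where $a_i^\ell=0$ and minimizes $\sum_i(b_i/a_i^\ell)^2$. Then $b_\alpha\in c_0\sqrt n\,\mathrm{Box}(a^\ell)$.

The trajectory $v^0=z+\sum_\alpha\psi_\alpha b_\alpha$ satisfies (9) and (11). By (16),

$$v-v^0\in r\mathcal B\quad\text{for every feasible }v,\tag{23}$$

with $r=1+c_0^3\sqrt n(J+1)$.

Each level needs one Cholesky factorization of $A\,\mathrm{diag}(a^\ell)^2A^{\mathrm T}$. Work upward through the column tree, eliminate each row at the lowest node containing its support, and skip zero pivots. Every front has $O(\tau)$ rows. A factorization therefore costs $O(\tau^2N)$, and each of the $O(T)$ solves costs $O(\tau N)$.

*2) The preconditioned inequalities.* Let $v^0$ and $r\ge1$ satisfy (23). Put $\rho_i^{\rm u}=\min\{RU_i,\bar P_i-\underline P_i\}$ and $\rho_i^{\rm d}=\min\{RD_i,\bar P_i-\underline P_i\}$. For $x=(\xi,\xi^{\rm u},\xi^{\rm d})$, define a schedule by

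$$v=v^0+r\mathcal G\xi,\qquad ru_i(t)=\rho_i^{\rm u}\frac{1+\xi_i^{\rm u}(t)}2,\qquad rd_i(t)=\rho_i^{\rm d}\frac{1+\xi_i^{\rm d}(t)}2.\tag{24}$$

It satisfies (1) and (9) for every $x$, and (3) whenever $\xi^{\rm u},\xi^{\rm d}\in\square$. By (22) and (23), every feasible schedule arises from some $x\in\square$.

Substitute (24) into (2), (4), (6)–(8) and (10), and divide each inequality by its scale. Do the same for (5), with $\sum_i\rho_i^{\rm u}$ and $\sum_i\rho_i^{\rm d}$ as scales. An inequality of scale zero does not depend on $x$. It holds by feasibility and is dropped. We obtain a system

$$Hx\le g,\qquad x\in\square,\tag{25}$$

with $O(TN)$ rows and $\tilde O(\tau TN)$ nonzeros. By (22), every row of $H$ has $\ell_1$ norm at most $L=2r\Lambda+1$.

*3) The inner solver.* We use the following result of Jambulapati and Tian, which sharpens that of Sherman [13].

**Proposition 4** ([14, Theorem 1]). *Let $H$ have $m\ge2$ rows, each of $\ell_1$ norm at most $L$, and let $0<\eta<L$. A deterministic method minimizes $\max_j(Hx-g)_j$ over $x\in\square$ to additive error $\eta$ in $O(L\log m/\eta)$ iterations. Each iteration uses $O(1)$ vector operations and products with $H$, its entrywise absolute value, and their transposes.*

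**Algorithm 1.** The preconditioned method for DCOPF.

> Step 1. Compute $G_0,\dots,G_J$ and the initial pair $(v^0,r)$.
>
> Step 2. While $r\ge4$: apply Proposition 4 to (25) with error $r/4$, replace $v^0$ by the resulting trajectory, and replace $r$ by $1+r/4$.
>
> Step 3. Set $\eta=\varepsilon/6$. Write the cost as a constant plus a positive multiple of $\hat c^{\mathrm T}x$, with $\|\hat c\|_1=L$. Bisect on $\beta\in[-L,L]$ until the interval has length at most $\eta$. To test $\beta$, append $\hat c^{\mathrm T}x\le\beta$ to (25), apply Proposition 4 with error $\eta$, and accept if no row is violated by more than $\eta$. Keep the point $x$ of the smallest accepted value, starting with $\beta=L$.
>
> Step 4. Replace $x$ by $x-(2\eta/L)\,\mathrm{sign}(\hat c)$ and form the schedule (24). Add $3\eta\rho_i^{\rm u}$ to each $ru_i(t)$ and $3\eta\rho_i^{\rm d}$ to each $rd_i(t)$.

If the cost does not depend on $x$, Step 3 solves (25) once with error $\eta$, and the shift of $x$ in Step 4 is omitted.

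### B. Computational Complexity Analysis

**Theorem 3.** *Suppose that (1)–(10) is feasible, that the network is given with a tree decomposition of width $\tau$, and that $0<\varepsilon\le1$. With probability at least $1-1/(NT)$, Algorithm 1 returns an $\varepsilon$-solution. It uses $\tilde O(\sqrt\tau/\varepsilon)$ iterations of the inner solver. Each has cost $\tilde O(\tau TN)$ and parallel depth $O(\log(NT))$. The expected total number of operations is*

$$\tilde O\!\left(\frac{\tau^{3/2}\,T\,(N_L+N_G+N_{RG}+N_{ESS})}{\varepsilon}+\tau^3N\right).\tag{26}$$

*Proof:* Assume (22).

In Step 2, the system (25) is feasible by (23). The solver therefore returns a point with violation at most $r/4$. By (12), the new pair $(v^0,r)$ again satisfies (23). Each pass at least halves $r$ and takes $O(\Lambda\log(NT))$ iterations, since $L/(r/4)=O(\Lambda)$. There are $O(\log(NT))$ passes. Afterwards $L\le8\Lambda+1$.

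In Step 3, let $x^*\in\square$ represent an optimal schedule, and put $\beta^*=\hat c^{\mathrm T}x^*\in[-L,L]$. Every tested value $\beta\ge\beta^*$ is accepted. So the lower end of the interval never exceeds $\beta^*$, and the point kept satisfies

$$Hx\le g+\eta\mathbf 1,\qquad\hat c^{\mathrm T}x\le\beta^*+2\eta.$$

This step takes $O(\Lambda\varepsilon^{-1}\log(NT)\log(2\Lambda/\varepsilon))$ iterations.

In Step 4, the shift lowers $\hat c^{\mathrm T}x$ by exactly $2\eta$, so the cost becomes at most OPT. It changes each row of $Hx$ by at most $2\eta$. It does not move the reserve coordinates, because they have no cost. The vector $\xi$ may leave the cube, but (1) and (9) hold for every $\xi$.

All rows of (25) are now violated by at most $3\eta$. Raising the reserves makes (5) hold exactly. It causes a relative violation of at most $3\eta$ in (3), and raises that of (4) to at most $6\eta=\varepsilon$. The output is therefore an $\varepsilon$-solution.

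The cost and depth of an iteration follow from the size of $H$. Adding the costs of Theorem 2 and of the initial point gives (26). ∎

**Remark 2.** *The matrices $G_\ell$ depend only on $T$, the network, the efficiencies and the scales. They can be reused when loads, costs, reserve requirements or initial charges change.*

**Remark 3.** *HPR can also be applied to (25). Multiply the variable $x_j$ by $(\sum_i|H_{ij}|)^{1/2}$ and divide the rows by $\sqrt L$. By the Cauchy–Schwarz inequality, the matrix then has norm at most $1$, and a solution has squared norm at most $mL$. Take zero cost, $\sigma=1$ and a cold start. The residual bound of [1]–[3] then shows that the root-mean-square violation of (25) after $j$ iterations is $O(L/j)$. After Step 2 this is $\tilde O(\sqrt\tau/j)$. Proposition 4 is what controls the largest violation.*

## V. Extensions and Limitations

### A. N−1 Security

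After a non-islanding outage of line $j$, line $e$ carries $f_e+\kappa_{ej}f_j$, where $\kappa_{ej}$ is the line outage distribution factor.

**Corollary 1.** *Add to the model the constraints $|f_e(t)+\kappa_{ej}f_j(t)|\le U_{ej}$ for $N_S$ given pairs $(e,j)$, with given factors and with $U_{ej}\ge u_e$. Give these constraints the scales $U_{ej}$. If the enlarged model is feasible, Theorem 3 holds with the same iteration bound and $O(TN_S)$ additional operations per iteration.*

*Proof:* Every feasible schedule has $|\kappa_{ej}f_j(t)|\le2U_{ej}$. Lower the limits of each line $j$ accordingly, which does not change the feasible set. The new scales satisfy $u'_e\le U_{ej}$ and $|\kappa_{ej}|u'_j\le2U_{ej}$. Build the preconditioner for these scales.

Add variables $\hat f_e(t)\in[-u'_e,u'_e]$, rescaled to $[-1,1]$. Append to (25) the rows $\pm(f_e-\hat f_e)/u'_e\le0$ and $\pm(\hat f_e+\kappa_{ej}\hat f_j)/U_{ej}\le1$, omitting those of scale zero. Rows of the second kind have at most two nonzeros and $\ell_1$ norm at most $3\le L$. If all rows are violated by at most $3\eta$, then $|f_e+\kappa_{ej}f_j|\le(1+12\eta)U_{ej}$. Take $\eta=\varepsilon/12$. ∎

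### B. Exact Feasibility

**Corollary 2.** *In the setting of Theorem 3, suppose that some feasible schedule, of cost $C^\circ$, has slack at least $\nu\in(0,1]$ in every row of (25), and that $\nu$ is known. For $0<\vartheta\le1$, an exactly feasible schedule of cost at most $\mathrm{OPT}+\vartheta(C^\circ-\mathrm{OPT})$ is found within the bounds of Theorem 3 for $\varepsilon=\vartheta\nu$.*

*Proof:* Mix that schedule, with weight $\vartheta$, with an optimal one. The mixture has slack at least $\vartheta\nu$ and the stated cost. Run Steps 3 and 4 with right-hand side $g-\vartheta\nu\mathbf 1$ and $\eta=\vartheta\nu/3$, and do not raise the reserves. The proof of Theorem 3 applies with the mixture as $x^*$. The final violation of $3\eta$ is absorbed by the tightening. ∎

### C. Limitations

Two natural strengthenings of Theorem 3 would have consequences for dense linear algebra, even when $\tau=1$.

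Let $W\in\{0,1\}^{T\times T}$, and suppose that $Wp=b$ has a solution in $[0,1]^T$. Take a star whose center has load $b_t$ in period $t$, and impose no reserve requirement. Give leaf $j$ a generator with range $[0,1]$ and zero ramp rates, an RG with range $[0,1-W_{tj}]$, a load $1-W_{tj}$, and a line with limit $W_{tj}$. This instance is feasible.

In an $\varepsilon$-solution, each generator output is a constant $p_j$. The flow from leaf $j$ is within $\varepsilon$ of $W_{tj}p_j$, so $\|Wp-b\|_\infty\le T\varepsilon$. Replacing $1/\varepsilon$ in (26) by $\mathrm{polylog}(1/\varepsilon)$ would therefore solve all such systems to high accuracy in $\tilde O(T^2)$ operations. Measuring the tolerances of (2) and (7) against each period's own range would solve them exactly in that time. We know of no such algorithm.

## VI. Conclusion

For feasible multi-period DCOPF on a fixed network, at a relative tolerance $\varepsilon$ in each limit, $\tilde O(\sqrt\tau/\varepsilon)$ first-order iterations suffice. Ramping and storage contribute only logarithms of the horizon, and the numerical data do not enter the bound. The iterations consist of sparse matrix–vector products and vector operations, as in existing GPU methods. The behavior of the preprocessing in floating-point arithmetic, the practical size of the logarithmic factors, and the recovery of nodal prices remain to be studied.

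## Appendix

### Appendix A: Proof of Proposition 1

*Proof:* By [23], the given decomposition can be turned, in $\tilde O(\tau N)$ operations, into a rooted binary one of height $O(\log N)$ whose bags have at most $3\tau+3$ buses.

Call a line or a device an *item*. Assign each item to a bag that contains its buses. Attach the items of each bag below it as a balanced binary tree, and expand each item into its at most three columns. Split nodes with three children, delete empty branches and suppress nodes with one child. The result is a column tree of height $O(\log N)$. Chain the angle copies of each bus in the left-to-right order of the leaves.

Consider a node $B$ created at a bag. A bus that has columns of its items both inside and outside $B$ belongs to this bag, by the connectivity property of tree decompositions. Such a bus contributes at most one cut balance row. It contributes at most two cut chain rows, because $B$ is an interval of leaves. At most one more row is cut, and only when $B$ is a proper part of one item. The width is at most $3(3\tau+3)+1$. ∎

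### Appendix B: Proof of Proposition 2

*Proof:* The *knots* of level $\ell$ are the distinct integers $\lfloor jh_\ell\rfloor$ with $0\le j\le2^\ell$. These sets are nested. Level $0$ is $\{0,T\}$ and level $J$ is $\{0,\dots,T\}$. Consecutive knots of level $\ell$ are at a distance between $h_\ell/2$ and $2h_\ell$.

For a function $X$ on $\{0,\dots,T\}$, let $I_\ell X$ be the $C^1$ piecewise cubic on $[0,T]$ that agrees with $X$ at the knots of level $\ell$. Its slope at a knot is the divided difference of $X$ over the knot interval to the right, or to the left at $T$. The operator $I_\ell$ is local and reproduces affine functions.

Take $X=Sx$, with $X(0)=0$. Then $(I_0X)(t)=tX(T)/T$, and $I_JX=X$ at all integers. At the integers we therefore have

$$X=I_0X+\sum_{\ell=1}^JX_\ell,\qquad X_\ell=I_\ell X-I_{\ell-1}X.\tag{27}$$

Fix $\ell\ge1$ and put $h=h_\ell$. The function $X_\ell$ is a $C^1$ piecewise cubic on the knots of level $\ell$, and it vanishes at $0$ and $T$. Expand it in the Hermite basis as $X_\ell=\sum_\alpha\varphi_\alpha(x)\Psi_\alpha$, with two kinds of terms.

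- For each interior knot $t_0$, the function $\Psi_\alpha$ has value $h$ at $t_0$, and $\varphi_\alpha(x)=X_\ell(t_0)/h$.
- For each knot $t_0$, the function $\Psi_\alpha$ has slope $1$ at $t_0$, and $\varphi_\alpha(x)=X_\ell'(t_0)$.

All other knot values and slopes of $\Psi_\alpha$ are zero. So $\Psi_\alpha$ vanishes at $0$ and $T$ and is supported on the knot intervals adjacent to $t_0$. By scaling, $|\Psi_\alpha|=O(h)$, $|\Psi_\alpha'|=O(1)$, and $\Psi_\alpha'$ is $O(1/h)$-Lipschitz.

Set $\psi_\alpha(t)=\Psi_\alpha(t)-\Psi_\alpha(t-1)$, so that $S\psi_\alpha=\Psi_\alpha$ at the integers. This gives (14) and the overlap bound. Differencing (27) gives the expansion of $x$. The number of terms is $O(\sum_\ell2^\ell)=O(T)$.

Each $\varphi_\alpha(x)$ is a combination, with coefficients $O(1/h)$, of $O(1)$ values of $X$ at integers within $8h$ of $t_0$. This gives the operation count. The combination vanishes on affine functions. Hence, for every affine function $X^\circ$,

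$$|\varphi_\alpha(x)|\le O(1/h)\max_{|t-t_0|\le8h}|X(t)-X^\circ(t)|.$$

Choose in turn $X^\circ=0$, $X^\circ=X(t_0)$, and $X^\circ(t)=X(t_0)+(t-t_0)\,x(\max\{t_0,1\})$. The maximum is then at most $\|Sx\|_\infty$, $8h\|x\|_\infty$ and $64h^2\|Dx\|_\infty$, respectively. This proves (13). ∎

### Appendix C: Proof of Proposition 3

*Proof:* Write $m=|B|$ and $\rho=\dim Y_B\le k$. If $\rho=0$, take $F_B=0$. Assume $\rho\ge1$.

For weights $w>0$ on $B$, let $F_wy$ minimize $\sum_iw_iv_i^2$ over $v\in V_B$ with $\pi_Bv=y$. Write the minimum as $y^{\mathrm T}Q_wy$. The matrix $Q_w$ is positive definite and nondecreasing in $w$. Define

$$\gamma_i(w)=(F_wQ_w^{-1}F_w^{\mathrm T})_{ii}.$$

Since $Q_w=F_w^{\mathrm T}\mathrm{diag}(w)F_w$, we have $\sum_iw_i\gamma_i(w)=\rho$.

*The procedure.* Start with $w^0=\mathbf 1$ and put $\bar\gamma=2\rho\ln(1+m)/m$. For $j=0,\dots,m-1$, draw an index $i$ with probability $w_i^j\gamma_i(w^j)/\rho$. If $\gamma_i(w^j)>\bar\gamma$, double its weight; otherwise change nothing. Call the result $w^{j+1}$. Return

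$$F_B=\frac1m\sum_{j<m}F_{w^j},\qquad|y|_B^2=\frac{y^{\mathrm T}Q_{w^m}y}{2m}.$$

Clearly $\pi_BF_B=I$.

*The weights stay small.* Let $U$ be a basis matrix of $V_B$ with rows $u_i^{\mathrm T}$. Let $\Pi=\pi_BU$ and $\Gamma=U^{\mathrm T}\mathrm{diag}(w)U$. Then

$$Q_w^{-1}=\Pi\Gamma^{-1}\Pi^{\mathrm T},\qquad F_w=U\Gamma^{-1}\Pi^{\mathrm T}Q_w,\qquad\gamma_i=z_i^{\mathrm T}Q_wz_i,$$

where $z_i=\Pi\Gamma^{-1}u_i$. By the Sherman–Morrison formula, doubling $w_i$ replaces $Q_w^{-1}$ by

$$Q_w^{-1}-\frac{w_iz_iz_i^{\mathrm T}}{1+w_iu_i^{\mathrm T}\Gamma^{-1}u_i}.$$

The denominator is at most $2$, because $\Gamma\succeq w_iu_iu_i^{\mathrm T}$. So $\ln\det Q_w$ increases by at least $w_i\gamma_i/2\ge w_i\bar\gamma/2$, while $\|w\|_1$ increases by $w_i$.

At any stage, let $e=\|w\|_1-m$. Then $Q_w\preceq(1+e)Q_{\mathbf 1}$, and therefore

$$\rho\,e\,\frac{\ln(1+m)}m=\frac{e\bar\gamma}2\le\ln\frac{\det Q_w}{\det Q_{\mathbf 1}}\le\rho\ln(1+e).$$

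Since $\ln(1+e)/e$ is strictly decreasing, $e\le m$. Thus $\|w^j\|_1\le2m$ for all $j$. This proves the first inequality in (18), because $|\pi_Bv|_B^2\le\sum_iw_i^mv_i^2/(2m)$.

*Every row is small on average.* Let $\beta_i^j$ be the conditional probability that weight $i$ is doubled in step $j$. Since $w_i^j\ge1$,

$$\gamma_i(w^j)\le\bar\gamma+\rho\,\beta_i^j.\tag{28}$$

The conditional expectation of $w_i^j/w_i^{j+1}$ is $1-\beta_i^j/2\le\exp(-\beta_i^j/2)$. Hence $\exp(\frac12\sum_{j'<j}\beta_i^{j'})/w_i^j$ is a supermartingale that starts at $1$. As $w_i^m\le2m$, it follows that

$$\mathbb E\exp\Big(\tfrac12\sum_{j<m}\beta_i^j\Big)\le2m.$$

By Markov's inequality and a union bound, with probability at least $1/2$ every $i$ satisfies $\sum_{j<m}\beta_i^j\le4\ln(2m)$. By (28), $\sum_{j<m}\gamma_i(w^j)\le6\rho\ln(2m)$ in that event. Convexity and $Q_{w^m}\succeq Q_{w^j}$ now give

$$(F_By)_i^2\le\frac1m\sum_{j<m}\gamma_i(w^j)\,y^{\mathrm T}Q_{w^j}y\le12\rho\ln(2m)\,|y|_B^2.$$

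This is the second inequality in (18). It can be checked row by row in $O(mk^2)$ operations, and we repeat the procedure until it holds. The expected number of attempts is at most two.

*Implementation.* At each node $C$ of the subtree of $B$, store the matrix $Q_C$ of the same minimization on $C$. At each internal node, also store the linear maps $\Theta_{C'}:Y_C\to Y_{C'}$ that give the optimal boundary data of its two children. They are obtained in $O(k^3)$ operations by minimizing the sum of the children's forms over $K_C$ with $M_Cy$ fixed. Changing one weight affects these data only along one path to $B$.

To sample, start with $\Sigma_B=Q_B^{-1}$ and propagate $\Sigma_{C'}=\Theta_{C'}\Sigma_C\Theta_{C'}^{\mathrm T}$. We have $\mathrm{tr}(Q_C\Sigma_C)=\sum_{i\in C}w_i\gamma_i$. Descending to each child with probability proportional to this trace gives the required index, together with its value $\gamma_i$.

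To form the average, keep at each node a pending matrix $\Phi_C:Y_B\to Y_C$, initially zero. The invariant is that the sum of the $F_{w^j}$ accumulated so far equals $\sum_C\hat F_C\Phi_C$, where $\hat F_C$ is the current minimizing map on $C$, extended by zero.

Each step first adds $I$ to $\Phi_B$. At every internal node $C$ on the sampled path, it then adds $\Theta_{C'}\Phi_C$ to the pending matrix of each child $C'$ and resets $\Phi_C$ to zero. The subsequent weight change alters $\hat F_C$ only at these internal nodes, since the map at a leaf does not depend on its weight. The invariant is therefore preserved. One final downward sweep produces $mF_B$.

Each of the $m$ steps costs $O(k^3\log n)$ operations. ∎
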